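# Bounding the Leakage of Kashin's Representations under Secure Aggregation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Secure aggregation is meant to show a server the sum of the users' vectors and nothing else. Protocols built on the Poisson binomial mechanism instead aggregate Kashin's representations of these vectors. The representation is nonlinear, so two populations with the same mean can have different mean encodings. We determine how small this difference can be made for worst-case inputs in the unit ball of $\mathbb{R}^d$, over all tight frames and all encoders. For constant redundancy at least 2, and Kashin level $K$ between a large constant and $\sqrt d/12$, the optimum is $\Theta(1/\log K)$. The lower bound needs only two users with nonnegative vectors. The upper bound replaces truncation in the Lyubarskii–Vershynin algorithm by a logarithmic taper. We also determine the dependence on redundancy. As a consequence, in this range of levels, the Poisson binomial mechanism with error $\alpha\le1$ and an even number of users needs $\Omega(d^2/(\alpha\log K)^2)$ coordinates, rather than $O(d)$, to make populations with equal sums indistinguishable.

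## 1 INTRODUCTION

In federated frequency estimation, each of $n$ users holds a frequency vector $\mathbf x_i\in\mathbb R^d$, and a server estimates their mean. Two protections are usually combined. Differential privacy (DP) limits what is learned about any one user. Secure summation (SecSum) [2] limits which statistic is learned about the population. Ideally, the server cannot tell a polarized population, in which half of the users hold $\mathbf a$ and half hold $\mathbf b$, from a uniform one in which everyone holds $(\mathbf a+\mathbf b)/2$.

The protocol of [1], following [5], first replaces $\mathbf x_i$ by a *Kashin's representation* $y(\mathbf x_i)\in\mathbb R^D$. Its coordinates have size at most $K\|\mathbf x_i\|/\sqrt D$, where $K$ is called the level. The server receives a noisy version of $\sum_i y(\mathbf x_i)$ and decodes $d$ of its $D$ dimensions. It also sees the other $D-d$, which need not be determined by $\sum_i\mathbf x_i$. This does not violate DP, but it weakens the second protection.

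This paper asks whether a better frame or encoder can remove the effect: *how close to additive can a Kashin's representation be?*

**Contributions.** We define the **leakage** of an encoder as the largest $l_2$ distance between the mean encodings of two populations in the unit ball with the same mean. Let $\lambda=D/d$ be the redundancy, and put

$$G(K,\lambda)=\frac{1}{\sqrt\lambda\,\ln\!\big(2+K/\sqrt{\ln 2\lambda}\big)}.$$

- We introduce a **tapered encoder** whose leakage decays as $1/\log K$. It works with every tight frame satisfying the usual uncertainty principle. For random frames of constant redundancy and $C\sqrt{\ln D}\le K\le\sqrt d/12$, the standard algorithm has leakage $\Omega(1)$ (Section 3).
- We prove lower bounds for **every tight frame and every encoder**. For $\lambda\ge2$ and $C\le K\le\sqrt d/12$, the optimal leakage is of order $G(K,\lambda)+e^{-\Theta(K^2)}$ (Section 4). The second term remains even if the frame is drawn at random after the inputs are fixed.
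- We show that leakage governs the server's ability to distinguish populations under the Poisson binomial mechanism, and derive the message length needed to prevent this (Section 5).

We review related work next, set up the problem in Section 2, and conclude in Section 6. Proofs are in the Appendix. The results are theoretical, and constants are not optimized.

**Notations.** Vectors are in boldface, and $z[k]$ is the $k$-th coordinate of $\mathbf z$. We write $\|\cdot\|$ for the $l_2$ norm and $\|\mathbf X\|_{L^2}=(\mathbb E\|\mathbf X\|^2)^{1/2}$. The unit ball of $\mathbb R^d$ is $\mathcal B$, and its nonnegative part is $\mathcal B_+$. The letters $c,C$ denote positive absolute constants that may change between occurrences. All maps are Borel measurable, and information is measured in nats.

### 1.1 Related work

**Kashin's representation.** Representations of constant level and redundancy come from Kashin's theorem [16]. Lyubarskii and Vershynin [18] compute them by repeated truncation. They are used in statistical query algorithms [12], local DP [4] and distributed DP [1, 5]. These works study level, error, communication and DP. We have not found a study of their additivity.

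**Secure aggregation and contribution bounding.** Elkordy et al. [10] bound what a sum reveals about one summand. Chou et al. [6] study summation protocols with a permitted amount of leakage. Here the summation is ideal, and the leakage comes from the encoding before it. Choosing the contribution bound [1, 8, 13, 17] is a separate problem. We take that bound as given and scale it to 1.

**Almost additive maps.** Our tools come from the theory of twisted sums of Banach spaces. Enflo, Lindenstrauss and Pisier [11] showed that almost additive maps between Hilbert spaces can be far from linear, and controlled the discrepancy by a doubling argument. Kalton and Peck [15] constructed such maps by multiplying each coordinate by a Lipschitz function of its logarithm. Our taper is a Kalton–Peck map, and our main lower bound is a doubling argument. Used directly, doubling pays for every dyadic scale and loses a logarithm of the dimension. We show that only $O(\ln(2+K/\sqrt{\ln2\lambda}))$ scales need to be paid for in full.

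## 2 PROBLEM SETUP AND PRELIMINARIES

**Problem setup.** Users hold real vectors in $\mathcal B$. Rescaled frequency vectors lie in $\mathcal B_+$. A *tight frame* is a matrix $U\in\mathbb R^{d\times D}$ with $UU^\top=I_d$. A *random tight frame* consists of the first $d$ rows of a uniformly random orthogonal matrix.

**Definition 1 (Kashin encoder).** An encoder of level $K$ for $U$ is a map $y:\mathcal B\to\mathbb R^D$ with $Uy(\mathbf x)=\mathbf x$ and $\|y(\mathbf x)\|_\infty\le K\|\mathbf x\|/\sqrt D$.

**Definition 2 (Leakage).** Let

$$\mathrm{Leak}(y)=\sup\Big\{\Big\|\frac1n\sum_{i=1}^n\big(y(\mathbf x_i)-y(\mathbf x_i')\big)\Big\|:\ n\ge1,\ \mathbf x_i,\mathbf x_i'\in\mathcal B,\ \sum_i\mathbf x_i=\sum_i\mathbf x_i'\Big\},$$

$$\mathrm{Mid}(y)=\sup_{\mathbf a,\mathbf b\in\mathcal B_+}\Big\|\frac{y(\mathbf a)+y(\mathbf b)}2-y\Big(\frac{\mathbf a+\mathbf b}2\Big)\Big\|.$$

Thus $\mathrm{Mid}(y)\le\mathrm{Leak}(y)$. Our general upper bounds are on the larger quantity, and our general lower bounds are on the smaller one.

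If all columns of $U$ have equal norm, the linear encoder $U^\top\mathbf x$ has level $\sqrt d$ and no leakage. The question therefore concerns levels below $\sqrt d$.

**Definition 3 (Uncertainty principle [18]).** Let $0<q<1$ and let $s\ge1$ be an integer. A tight frame satisfies $\mathrm{UP}(q,s)$ if $\|U\mathbf v\|\le q\|\mathbf v\|$ whenever $\mathbf v$ has at most $s$ nonzero coordinates. Equivalently, any $s$ coordinates of $U^\top\mathbf x$ have joint norm at most $q\|\mathbf x\|$.

We use the following version of a result of [18] (proof in App. A.1).

**Lemma 1.** There is an absolute constant $c_1>0$ with the following property. If $\lambda\ge2$ and $s=\lfloor c_1d/\ln\lambda\rfloor\ge1$, a random tight frame satisfies $\mathrm{UP}(\sqrt{3/(2\lambda)},s)$ with probability at least $1-e^{-d/250}$.

## 3 OUR METHOD

The algorithm of [18] computes $U^\top\mathbf x$, truncates its large coordinates, and repeats on the residual. We keep this iteration, but remove large coordinates gradually over many scales.

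### 3.1 The tapered encoder

Let $U$ satisfy $\mathrm{UP}(q,s)$, and put $h=q/\sqrt s$. For a width $\ell>0$, define

$$\varphi(t)=\min\Big\{1,\frac1\ell\ln_+\frac{|t|}{2h}\Big\},\qquad \psi(t)=t\,\varphi(t),$$

where $\ln_+=\max\{\ln,0\}$. Then $\psi(t)=0$ for $|t|\le2h$, and $\psi(t)=t$ for $|t|\ge2he^\ell$. We apply $\psi$ to vectors coordinatewise.

> **Algorithm 1** Tapered Kashin encoder
>
> **Inputs:** Data $\mathbf x$. Tight frame $U$. Parameters $q,s,\ell$.
> **Initialize:** If $\mathbf x=0$, return $0$. Otherwise set $\mathbf x^{(0)}=\mathbf x/\|\mathbf x\|$.
> **For** $j=0,1,2,\dots$:
> $\quad\mathbf t^{(j)}\leftarrow U^\top\mathbf x^{(j)}-\psi(U^\top\mathbf x^{(j)})$
> $\quad\mathbf x^{(j+1)}\leftarrow q^{-2}\,U\psi(U^\top\mathbf x^{(j)})$
> **Return:** $y(\mathbf x)=\|\mathbf x\|\sum_{j\ge0}q^{2j}\,\mathbf t^{(j)}$

Each iteration takes two matrix-vector products, as in [18]. Stopping after $r$ iterations changes the output by at most $q^{2r}/(1-q^2)$.

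**Leakage of the tapered encoder.** The taper almost commutes with averaging, and the error depends only on large values (proof in App. A.2).

**Lemma 2.** For every bounded real random variable $Z$,

$$|\mathbb E\psi(Z)-\psi(\mathbb EZ)|\le\frac2\ell\,\big(\mathbb E[Z^2\,\mathbf 1_{|Z|>h}]\big)^{1/2}.$$

**Theorem 1.** If $U$ satisfies $\mathrm{UP}(q,s)$, Algorithm 1 is an encoder of level $K$, where

$$K=\frac{2q\,e^\ell}{1-q^2}\sqrt{\frac Ds},\qquad\text{and}\qquad \mathrm{Leak}(y)\le\frac{8q}{(1-q^2)^2\,\ell}.$$

The proof is in App. A.3. It treats all users and all iterations as a single mixture and applies Lemma 2 once. This is why the bound does not grow with $n$.

### 3.2 Comparison with truncation

Call an encoder *$K_*$-lazy* if it returns $U^\top\mathbf x$ whenever $\|U^\top\mathbf x\|_\infty\le K_*\|\mathbf x\|/\sqrt D$. The algorithm of [18], used in [1], is lazy with $K_*=(1-q)K$. The level-$K$ representation of least $l_2$ norm is lazy with $K_*=K$.

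**Proposition 1.** Let $\lambda\ge2$ and $C\sqrt{\ln D}\le K_*\le K\le\sqrt d/12$. With probability at least $1-C/d$ over a random tight frame, every $K_*$-lazy encoder of level $K$ has

$$\mathrm{Leak}(y)\ge \frac{K_*}{384K\sqrt\lambda}.$$

The proof is in App. A.4. In this range and at constant redundancy, tapering improves on both encoders by a factor of order $\log K$.

## 4 LOWER BOUNDS

The lower bounds allow a wider class of maps, which includes approximate representations. Call $y:\mathcal B_+\to\mathbb R^D$ *$K$-admissible* for a tight frame $U$ if

$$\|y(\mathbf x)\|_\infty\le K/\sqrt D\quad\text{and}\quad\|Uy(\mathbf x)-\mathbf x\|\le1/12\qquad\text{for all }\mathbf x\in\mathcal B_+.$$

Every encoder of level $K$ restricts to such a map. We first pass to a homogeneous map on all of $\mathbb R^d$ (proof in App. B.1).

**Lemma 3.** If $y$ is $K$-admissible, there is $f:\mathbb R^d\to\mathbb R^D$ with $f(t\mathbf x)=tf(\mathbf x)$ for all $t\in\mathbb R$, such that

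1. $\|f(\mathbf x)\|_\infty\le3K\|\mathbf x\|/\sqrt D$;
2. $\langle Uf(\mathbf x),\mathbf x\rangle\ge\frac34\|\mathbf x\|^2$;
3. $\|f(\mathbf a+\mathbf b)-f(\mathbf a)-f(\mathbf b)\|\le\varepsilon(\|\mathbf a\|+\|\mathbf b\|)$, where $\varepsilon=40\,\mathrm{Mid}(y)$.

### 4.1 Limited redundancy

**Theorem 2.** Let $D\ge d$ and $1\le K\le\sqrt d/12$. For every tight frame and every $K$-admissible $y$,

$$\mathrm{Mid}(y)\ge c\,G(K,\lambda).$$

The proof is in App. B.2. We decode a random coefficient vector $\mathbf z$, encode the result again, and measure the correlation with $\mathbf z$. For Gaussian $\mathbf z$, correct decoding forces a large correlation. For very sparse $\mathbf z$, the level forces a small one. Repeatedly halving the support connects the two cases, and the change in each halving is bounded by the failure of additivity. The early halvings contribute little in total, because $d$ noisy measurements say little about a dense $\mathbf z$.

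### 4.2 Limited level

The second bound holds for any redundancy. It also holds for inputs chosen without knowledge of the frame.

**Theorem 3.** Let $D\ge d$ and $1\le K\le\sqrt d/12$. Let $(U,y)$ have any distribution over tight frames and $K$-admissible maps. There are fixed $\mathbf a,\mathbf b\in\mathcal B_+$ with

$$\Big\|\frac{y(\mathbf a)+y(\mathbf b)}2-y\Big(\frac{\mathbf a+\mathbf b}2\Big)\Big\|_{L^2}\ge e^{-CK^2}.$$

In particular, $\mathrm{Mid}(y)\ge e^{-CK^2}$ for every fixed $K$-admissible $y$.

The proof is in App. B.3. An almost additive map is close to a linear one on Gaussian inputs, and linear maps have Gaussian tails that exceed the level.

### 4.3 The optimal trade-off

Let $\mathrm{Leak}^*(d,D,K)$ be the infimum of $\mathrm{Leak}(y)$ over all tight frames and all encoders of level $K$.

**Theorem 4 (Optimal leakage).** For $\lambda\ge2$ and $C\le K\le\sqrt d/12$,

$$c\big(G(K,\lambda)+e^{-CK^2}\big)\le\mathrm{Leak}^*(d,D,K)\le C\big(G(K,\lambda)+e^{-cK^2}\big).$$

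Algorithm 1 with a random tight frame achieves the upper bound with probability at least $1-e^{-d/250}$. The same bounds hold with $\mathrm{Mid}$ in place of $\mathrm{Leak}$.

The proof is in App. B.4. At constant redundancy, the optimum is $\Theta(1/\log K)$. It is still of order $1/\log d$ at level $\sqrt d/12$, although it vanishes at level $\sqrt d$.

**Remark on worst-case inputs.** The witnesses in Theorem 2 may depend on the frame, and this cannot be avoided. If $n$ inputs are fixed before a random tight frame is drawn, the linear encoder has level $O(\sqrt{\ln(nD)})$ on them with high probability. Theorem 3 shows that such randomization does not remove leakage at constant level.

## 5 CONSEQUENCES FOR THE POISSON BINOMIAL MECHANISM

Fix an encoder of level $K$, an integer $m\ge1$ and $0<\theta\le1/4$. In the Poisson binomial mechanism [5], user $i$ sends independent samples

$$Z_i[k]\sim\mathrm{Binom}\Big(m,\ \frac12+\frac{\theta\sqrt D}{K}\,y(\mathbf x_i)[k]\Big),\qquad k=1,\dots,D.$$

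The server sees $\sum_i\mathbf Z_i$, computed without overflow. It forms the unbiased estimate

$$\hat{\mathbf y}=\frac{K}{nm\theta\sqrt D}\Big(\sum_i\mathbf Z_i-\frac{nm}2\mathbf 1\Big)$$

of the mean encoding and outputs $U\hat{\mathbf y}$. Each Bernoulli trial has variance in $[3/16,1/4]$, so the mean squared error lies in $[\frac34\alpha^2,\alpha^2]$, where

$$\alpha^2=\frac{dK^2}{4nm\theta^2D}.\tag{1}$$

Let $\mathrm{Adv}$ be the supremum of the total variation distance between the server's views on two $n$-user datasets with equal sums. A mechanism that adds data-independent noise to $\sum_i\mathbf x_i$ has $\mathrm{Adv}=0$.

**Proposition 2.** For even $n$,

$$1-2\exp\Big(-\frac{d\,\mathrm{Mid}(y)^2}{8\alpha^2}\Big)\le\mathrm{Adv}\le\frac{\sqrt d}{\alpha}\,\mathrm{Leak}(y)+11D\theta^2.$$

The lower bound uses only linear tests between polarized and uniform populations in $\mathcal B_+$.

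**Corollary 1.** Let $n$ be even, $0<\alpha\le1$ and $1\le K\le\sqrt d/12$.

(a) If $\mathrm{Adv}\le1/2$, then $D\ge\dfrac{c\,d^2}{\alpha^2\ln^2(2+K)}$ and $K^2\ge c\ln(d/\alpha^2)$.

(b) If $K\ge C\ln(d/\alpha^2)$, there are a frame, an encoder and parameters $m,\theta$ satisfying Eq. 1 with $\mathrm{Adv}\le1/2$ and $D\le\dfrac{C\,d^2}{\alpha^2\ln^2K}$.

Both proofs are in App. C. At constant level and redundancy, and for large $d$, we get $\mathrm{Adv}\ge1-2e^{-\Omega(d/\alpha^2)}$, however the representation is computed.

**Remark on scope.** The clipped mechanism of [1] has the above form, with a rescaled $\theta$, whenever no input is clipped. The lower bounds concern bounded encodings with tight-frame decoders. They do not cover mechanisms such as the distributed discrete Gaussian [14], which needs no Kashin's representation.

## 6 CONCLUSION

For levels $C\le K\le\sqrt d/12$, every Kashin encoder gives different aggregates on some populations with equal sums. At constant redundancy at least 2, the least possible leakage is $\Theta(1/\log K)$, and a Kalton–Peck taper attains it. Reducing leakage by raising the level is thus possible but exponentially expensive. A protocol that must reveal only the sum on worst-case inputs should either use many more coordinates or give up the small level. We leave open the sharp constants and the optimal dependence on $\lambda$ as $\lambda\to1$.

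# APPENDIX

## A PROOFS FOR SECTIONS 2 AND 3

We use the following bound [7, Lemma 2.2]. For a random tight frame and a fixed unit vector $\mathbf v$,

$$\Pr\big[\|U\mathbf v\|^2\ge\beta/\lambda\big]\le e^{\frac d2(1-\beta+\ln\beta)}\qquad(\beta>1).\tag{2}$$

The same bound holds for $\Pr[\|U\mathbf v\|^2\le\beta/\lambda]$ when $\beta<1$.

### A.1 Proof of Lemma 1

For each set of $s$ coordinates, take a $0.1$-net of its unit sphere of size at most $21^s$. There are at most $(21eD/s)^s$ net points in total. The function $s\ln(21eD/s)$ is increasing for $s\le D$. Its value at $c_1d/\ln\lambda$ is at most $c_1d\,(2+\ln(21e/c_1)/\ln2)$, which is below $d/250$ for small $c_1$.

With $\beta=1.2$, the right side of Eq. 2 is at most $e^{-d/125}$. Hence, with probability at least $1-e^{-d/250}$, all net points satisfy $\|U\mathbf v\|^2\le1.2/\lambda$. Every $s$-column submatrix then has squared operator norm at most $1.2/(0.9^2\lambda)\le3/(2\lambda)$. ∎

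### A.2 Proof of Lemma 2

Let $H^2=\mathbb E[Z^2\mathbf 1_{|Z|>h}]$ and $r^2=\mathbb EZ^2\le h^2+H^2$. We use $\ln u\le u/e$ in both cases below.

**Case $H\le h$.** Here $|\mathbb EZ|\le r\le2h$, so $\psi(\mathbb EZ)=0$. Also $|\psi(t)|\le t^2\mathbf 1_{|t|>2h}/(2eh\ell)$. Therefore $|\mathbb E\psi(Z)|\le H^2/(2eh\ell)\le H/\ell$.

**Case $H>h$.** Here $0<r\le\sqrt2H$. Put $\chi(t)=\psi(t)-\varphi(r)t$. Since $\varphi$ is $(1/\ell)$-Lipschitz as a function of $\ln|t|$,

$$|\chi(t)|\le\frac{|t|}\ell\Big|\ln\frac{|t|}r\Big|\le\frac{\max\{r,t^2/r\}}{e\ell}.$$

Thus $\mathbb E|\chi(Z)|\le2r/(e\ell)$ and $|\chi(\mathbb EZ)|\le r/(e\ell)$. As $\psi-\chi$ is linear,

$$|\mathbb E\psi(Z)-\psi(\mathbb EZ)|=|\mathbb E\chi(Z)-\chi(\mathbb EZ)|\le\frac{3\sqrt2H}{e\ell}\le\frac{2H}\ell.\qquad∎$$

### A.3 Proof of Theorem 1

For $\mathbf x\in\mathcal B$, let $S(\mathbf x)=\{k:|(U^\top\mathbf x)[k]|>h\}$. This set has fewer than $s$ elements, since otherwise $s$ of the coordinates would have joint norm above $h\sqrt s=q$. So $U^\top\mathbf x$ restricted to $S(\mathbf x)$ has norm at most $q\|\mathbf x\|$.

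The vector $\psi(U^\top\mathbf x)$ is supported on $S(\mathbf x)$, and $|\psi(t)|\le|t|$. A second use of the uncertainty principle gives

$$\|U\psi(U^\top\mathbf x)\|\le q^2\|\mathbf x\|.\tag{3}$$

Define the odd map $T(\mathbf x)=U^\top\mathbf x-\psi(U^\top\mathbf x)$. On $\mathcal B$ it satisfies

$$\|T(\mathbf x)\|_\infty\le2he^\ell,\qquad\|T(\mathbf x)\|\le\|\mathbf x\|,\qquad\|UT(\mathbf x)\|\ge(1-q^2)\|\mathbf x\|.\tag{4}$$

**Level.** By Eq. 3, all iterates lie in $\mathcal B$. We have $U\mathbf t^{(j)}=\mathbf x^{(j)}-q^2\mathbf x^{(j+1)}$, so the series telescopes to $Uy(\mathbf x)=\mathbf x$. By Eq. 4, $\|y(\mathbf x)\|_\infty\le2he^\ell\|\mathbf x\|/(1-q^2)$, which is the claimed level.

**Leakage.** Let $\mathbf X$ be any random vector in $\mathcal B$, with mean $\boldsymbol\mu$. Apply Lemma 2 to each coordinate of $U^\top\mathbf X$ and sum the squares:

$$\|\mathbb ET(\mathbf X)-T(\boldsymbol\mu)\|\le\frac2\ell\Big(\mathbb E\sum_{k\in S(\mathbf X)}(U^\top\mathbf X)[k]^2\Big)^{1/2}\le\frac{2q}\ell.\tag{5}$$

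Take two datasets with equal sums and let $\mathbf w=\frac1n\sum_i(y(\mathbf x_i)-y(\mathbf x_i'))$. Since $T$ is odd, $\mathbf w$ is a nonnegative combination of values of $T$ on $\mathcal B$, of total weight at most $2/(1-q^2)$. Placing any remaining weight on $T(0)=0$, we obtain a random $\mathbf X\in\mathcal B$ with

$$\mathbf w=\frac2{1-q^2}\,\mathbb ET(\mathbf X).$$

The sums are equal, so $U\mathbf w=0$. Eq. 5 then gives $\|UT(\boldsymbol\mu)\|\le2q/\ell$, and Eq. 4 gives

$$\|T(\boldsymbol\mu)\|\le\|\boldsymbol\mu\|\le\frac{2q}{(1-q^2)\ell}.$$

Using Eq. 5 again, $\|\mathbb ET(\mathbf X)\|\le4q/((1-q^2)\ell)$. The bound on $\|\mathbf w\|$ follows. ∎

### A.4 Proof of Proposition 1

Let $s=\lfloor d/(32K^2)\rfloor\ge d/(64K^2)$. Let $\mathbf v$ equal $1/\sqrt s$ on the first $s$ coordinates and $0$ elsewhere. Put $\beta=\|U\mathbf v\|^2$ and $\mathbf x=U\mathbf v/\sqrt\beta$. By rotation invariance,

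$$U^\top\mathbf x=\sqrt\beta\,\mathbf v+\sqrt{1-\beta}\,\boldsymbol\omega,$$

where $\boldsymbol\omega$ is uniform on the unit sphere of $\mathbf v^\perp$. Likewise, $U^\top\mathbf e_1$ is uniform on the unit sphere of $\mathbb R^D$.

By Eq. 2 and the Gaussian tail bound for coordinates of a uniform unit vector, the following hold with probability at least $1-C/d$:

$$\frac1{2\lambda}\le\beta\le\frac2\lambda,\qquad\|\boldsymbol\omega\|_\infty,\ \|U^\top\mathbf e_1\|_\infty\le\frac{K_*}{4\sqrt D}.$$

Then $\sqrt{\beta D/s}\in[4K,\sqrt{128}K]$. So all coordinates of $\sqrt D\,U^\top\mathbf x$ are at most $12K$ in absolute value, and the first $s$ are at least $3K$.

Let $t=K_*/(48K)$, $\mathbf a=(t\mathbf x+\mathbf e_1)/2$ and $\mathbf b=(t\mathbf x-\mathbf e_1)/2$. Both vectors have norm in $[1/4,1]$, and their images under $U^\top$ have $l_\infty$ norm at most $K_*/(4\sqrt D)$. Laziness gives $(y(\mathbf a)+y(\mathbf b))/2=(t/2)U^\top\mathbf x$.

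On the other hand, $\|y(t\mathbf x/2)\|_\infty\le tK/(2\sqrt D)$. The two vectors thus differ by at least $tK/\sqrt D$ on each of $s$ coordinates. Hence $\mathrm{Leak}(y)\ge tK\sqrt{s/D}\ge t/(8\sqrt\lambda)$. ∎

## B PROOFS FOR SECTION 4

### B.1 Proof of Lemma 3

Write $\delta=\mathrm{Mid}(y)$. On the nonnegative orthant define $p(\mathbf x)=\|\mathbf x\|\,(y(\mathbf x/\|\mathbf x\|)-y(0))$, with $p(0)=0$.

Fix a nonnegative unit vector $\mathbf u$, and let $e(t)=y(t\mathbf u)-y(0)-p(t\mathbf u)$ for $t\in[0,1]$. This function is bounded and vanishes at $0$ and $1$. Every $t$ is the midpoint of an endpoint and another point of $[0,1]$, so $\sup\|e\|\le\frac12\sup\|e\|+\delta$. Thus $p$ is within $2\delta$ of $y-y(0)$ on $\mathcal B_+$.

For nonnegative $\mathbf a,\mathbf b$ of norm at most $r$, it follows that

$$\|p(\mathbf a)+p(\mathbf b)-p(\mathbf a+\mathbf b)\|=r\Big\|p\Big(\frac{\mathbf a}r\Big)+p\Big(\frac{\mathbf b}r\Big)-2p\Big(\frac{\mathbf a+\mathbf b}{2r}\Big)\Big\|\le10\delta r.\tag{6}$$

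Set $f(\mathbf x)=p(\mathbf x_+)-p(\mathbf x_-)$, where $\mathbf x_\pm$ are the positive and negative parts of $\mathbf x$. This map is odd and homogeneous. Since $\|\mathbf x_+\|+\|\mathbf x_-\|\le\sqrt2\|\mathbf x\|$,

$$\|f(\mathbf x)\|_\infty\le\frac{2\sqrt2K\|\mathbf x\|}{\sqrt D},\qquad\|Uf(\mathbf x)-\mathbf x\|\le\frac{\sqrt2}6\|\mathbf x\|.$$

These give properties 1 and 2.

For property 3, let $\mathbf x=\mathbf a+\mathbf b$ and $r=\|\mathbf a\|+\|\mathbf b\|$. Put

$$\mathbf w=\mathbf a_++\mathbf b_++\mathbf x_-=\mathbf a_-+\mathbf b_-+\mathbf x_+.$$

By two uses of Eq. 6, each of $p(\mathbf a_+)+p(\mathbf b_+)+p(\mathbf x_-)$ and $p(\mathbf a_-)+p(\mathbf b_-)+p(\mathbf x_+)$ is within $20\delta r$ of $p(\mathbf w)$. Their difference is $f(\mathbf a)+f(\mathbf b)-f(\mathbf x)$. ∎

### B.2 Proof of Theorem 2

Take $f$ and $\varepsilon$ from Lemma 3. Let $J$ be the least integer with $2^J\ge144\lambda K^2$. Draw the following independently:

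- a vector $\mathbf g\sim N(0,I_D)$;
- a uniform label in $\{0,1\}^J$ for each of the $D$ coordinates;
- a vector $\mathbf W_\tau\sim N(0,2^{-J}I_d)$ for each $\tau\in\{0,1\}^J$.

For a binary string $\sigma$ of length $j\le J$, let $\mathbf z_\sigma$ agree with $\mathbf g$ on the coordinates whose label starts with $\sigma$, and be zero elsewhere. Let $\mathbf W_\sigma$ be the sum of the $\mathbf W_\tau$ over all $\tau$ starting with $\sigma$. Define

$$\mathbf X_\sigma=U\mathbf z_\sigma+\mathbf W_\sigma,\qquad\Phi_j=\sum_{|\sigma|=j}\mathbb E\langle f(\mathbf X_\sigma),\mathbf z_\sigma\rangle.$$

Both $U\mathbf z_\sigma$ and $\mathbf W_\sigma$ have covariance $2^{-j}I_d$. For $j<J$, we have $\mathbf z_\sigma=\mathbf z_{\sigma0}+\mathbf z_{\sigma1}$ and $\mathbf X_\sigma=\mathbf X_{\sigma0}+\mathbf X_{\sigma1}$.

**The root.** For the empty string, $\mathbf X=U\mathbf g+\mathbf W$ and $\mathbb E[\mathbf g\mid\mathbf X]=U^\top\mathbf X/2$. By property 2,

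$$\Phi_0=\tfrac12\mathbb E\langle Uf(\mathbf X),\mathbf X\rangle\ge\tfrac38\mathbb E\|\mathbf X\|^2=\tfrac34d.\tag{7}$$

**The leaves.** Let $|\sigma|=J$ and $M=2^J$. Then $\mathbb E\|\mathbf z_\sigma\|_1^2\le D/M+(D/M)^2$. By property 1 and the Cauchy–Schwarz inequality,

$$\Phi_J\le M\cdot\frac{3K}{\sqrt D}\sqrt{\frac{2d}M}\sqrt{\frac DM+\frac{D^2}{M^2}}=\sqrt{18d\Big(K^2+\frac{K^2D}M\Big)}\le\frac d2.\tag{8}$$

The last step uses that $K^2$ and $K^2D/M$ are both at most $d/144$.

**One halving.** Now let $|\sigma|=j<J$ and $M=2^j$. Put

$$\mathbf V=(\mathbf X_{\sigma0},\mathbf X_{\sigma1}),\qquad\boldsymbol\Delta_\sigma=f(\mathbf X_\sigma)-f(\mathbf X_{\sigma0})-f(\mathbf X_{\sigma1}).$$

Given the labels, $\mathbf z_{\sigma1}$ is centered and independent of $\mathbf X_{\sigma0}$, and the same holds with $0$ and $1$ exchanged. The cross terms therefore vanish, and

$$\Phi_j-\Phi_{j+1}=\sum_{|\sigma|=j}\mathbb E\langle\boldsymbol\Delta_\sigma,\mathbf z_\sigma\rangle.$$

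The $M$ terms are equal by symmetry. The vector $\boldsymbol\Delta_\sigma$ is a function of $\mathbf V$, and property 3 gives $\|\boldsymbol\Delta_\sigma\|_{L^2}\le2\varepsilon\sqrt{d/M}$. Hence

$$|\Phi_j-\Phi_{j+1}|\le2\varepsilon\sqrt{Md}\;\big\|\mathbb E[\mathbf z_\sigma\mid\mathbf V]\big\|_{L^2}.\tag{9}$$

**What $\mathbf V$ reveals.** Let $L=1+\ln M$ and $u_j=M/(\lambda L)$. We claim that

$$\big\|\mathbb E[\mathbf z_\sigma\mid\mathbf V]\big\|_{L^2}\le\sqrt{D/M}\,\min\{1,5u_j^{1/4}\}.\tag{10}$$

The first bound in the minimum is Jensen's inequality. For the second we bound conditional means by mutual information, as in [19].

The vector $\mathbf V$ is the output of $2d$ additive Gaussian channels, each with signal-to-noise ratio 1. Therefore $I(\mathbf z_\sigma;\mathbf V)\le d\ln2\le d$. Fix $R>0$, and let $\zeta_k=z_\sigma[k]\,\mathbf 1_{|z_\sigma[k]|\le R}$. These variables are independent, so

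$$\sum_kI(\zeta_k;\mathbf V)\le d.$$

Each $\zeta_k$ is symmetric, bounded by $R$, and nonzero with probability at most $1/M=e^{1-L}$. For real $t$ and $a=|t|R$,

$$\mathbb Ee^{t\zeta_k}\le1+e^{1-L}(\cosh a-1)\le e^{2a^2/L}.$$

To check the last step, note that for $a\ge L/2$ the middle expression is at most $e^a\le e^{2a^2/L}$. For $a\le L/2$, use $\cosh a-1\le a^2e^a/2$ and $e^{-L/2}\le2/(eL)$ to bound it by $1+a^2/L$.

Let $\kappa$ be the relative entropy of the conditional law of $\zeta_k$ given $\mathbf V$ with respect to its unconditional law. The variational formula for relative entropy [3] gives

$$t\,\mathbb E[\zeta_k\mid\mathbf V]\le\kappa+\ln\mathbb Ee^{t\zeta_k}\le\kappa+2R^2t^2/L.$$

Optimizing over $t$ gives $\mathbb E[\zeta_k\mid\mathbf V]^2\le8R^2\kappa/L$, and $\mathbb E\kappa=I(\zeta_k;\mathbf V)$. The fourth moment of a Gaussian gives $\mathbb E(z_\sigma[k]-\zeta_k)^2\le3/(MR^2)$. Summing over $k$,

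$$\big\|\mathbb E[\mathbf z_\sigma\mid\mathbf V]\big\|_{L^2}\le R\sqrt{\frac{8d}L}+\frac1R\sqrt{\frac{3D}M}=\sqrt{\frac DM}\Big(R\sqrt{8u_j}+\frac{\sqrt3}R\Big).$$

The minimum of the bracket over $R$ is $2(24u_j)^{1/4}\le5u_j^{1/4}$. This proves Eq. 10.

**Summing the halvings.** Eqs. 7–10 give

$$\frac d4\le2\varepsilon\sqrt{dD}\sum_{j<J}\min\{1,5u_j^{1/4}\},\qquad u_j=\frac{2^j}{\lambda(1+j\ln2)}.$$

We have $u_{j+1}/u_j\ge2/(1+\ln2)>1.18$. So the terms with $u_j\le1$ have sum $O(1)$, and there are $O(\ln(2+u_J))$ other terms. By the choice of $J$, $u_J\le288K^2/\ln2\lambda$. Therefore $\varepsilon\ge c\,G(K,\lambda)$, and $\mathrm{Mid}(y)=\varepsilon/40$. ∎

### B.3 Proof of Theorem 3

Let $\delta$ be the supremum over $\mathbf a,\mathbf b\in\mathcal B_+$ of the $L^2$ norm in the statement. Construct $f$ as in App. B.1 for each realization of $(U,y)$. Properties 1 and 2 hold for every realization. The proof of property 3 uses only the norm axioms and boundedness. It therefore holds in $L^2$ over $(U,y)$, with $\varepsilon=40\delta$.

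**Closeness to a linear map.** Let $\mathbf g,\mathbf g'\sim N(0,I_d/d)$ be independent of each other and of $(U,y)$. Then

$$\|f(\mathbf g+\mathbf g')-f(\mathbf g)-f(\mathbf g')\|_{L^2}\le2\varepsilon.$$

For each realization, write $f=\sum_jf_j$ for the Hermite expansion under the law of $\mathbf g$. Only odd degrees occur, and $f_1(\mathbf g)=A\mathbf g$ is linear. By homogeneity, $f(\mathbf g+\mathbf g')=\sqrt2f((\mathbf g+\mathbf g')/\sqrt2)$. Mehler's formula shows that averaging the displayed vector over $\mathbf g'$ gives

$$\sum_j\big(2^{(1-j)/2}-1\big)f_j(\mathbf g).$$

The multipliers with $j\ge3$ have absolute value at least $1/2$. Hence

$$\|f(\mathbf g)-A\mathbf g\|_{L^2}\le4\varepsilon.\tag{11}$$

**Gaussian tails.** Fix a realization of $(U,y)$. By property 2,

$$\mathbb E\langle A\mathbf g,U^\top\mathbf g\rangle=\mathbb E\langle f(\mathbf g),U^\top\mathbf g\rangle\ge3/4,$$

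so $\mathbb E\|A\mathbf g\|^2\ge9/16$. Write $\sqrt D\,(A\mathbf g)[k]=\sigma_kZ_k$, with $\sigma_k\ge0$ and $Z_k$ standard normal. Then

$$\frac1D\sum_{k:\,\sigma_k\ge1/2}\sigma_k^2\ge\frac9{16}-\frac14=\frac5{16}.$$

Fix $k$ with $\sigma_k\ge1/2$. Let $\mathbf g^\perp$ be the component of $\mathbf g$ orthogonal to the $k$-th row of $A$. It is independent of $Z_k$, and $\Pr[\|\mathbf g^\perp\|\le2]\ge3/4$. Property 1 and $K\le\sqrt d/12$ give

$$\sqrt D\,|f(\mathbf g)[k]|\le3K\big(|Z_k|/\sqrt d+\|\mathbf g^\perp\|\big)\le|Z_k|/4+3K\|\mathbf g^\perp\|.$$

When $\|\mathbf g^\perp\|\le2$ and $|Z_k|\ge26K$, it follows that

$$\sqrt D\,|(A\mathbf g-f(\mathbf g))[k]|\ge\sigma_k|Z_k|/2-6K\ge\sigma_k.$$

Thus every realization satisfies $\mathbb E_{\mathbf g}\|f(\mathbf g)-A\mathbf g\|^2\ge\frac{15}{64}\Pr[|N(0,1)|\ge26K]$. Together with Eq. 11 and $K\ge1$, this gives $\delta>e^{-CK^2}$ for a large enough $C$. ∎

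### B.4 Proof of Theorem 4

The lower bound is the average of the bounds in Theorems 2 and 3.

For the upper bound, let $C_1=\sqrt{192/c_1}$. Suppose that an integer $d'\ge d$ and $\lambda'=D/d'$ satisfy $\lambda'\ge2$ and $K\ge3C_1\sqrt{\ln\lambda'}$. Since $K\le\sqrt d/12$, we have $c_1d'/\ln\lambda'\ge1$. So $s=\lfloor c_1d'/\ln\lambda'\rfloor$ is at least $1$ and at least $c_1d'/(2\ln\lambda')$.

Apply Lemma 1 in dimension $d'$ and keep the first $d$ rows. With probability at least $1-e^{-d/250}$, the resulting random tight frame satisfies $\mathrm{UP}(q,s)$ with $q^2=3/(2\lambda')\le3/4$. Moreover,

$$\frac{2q}{1-q^2}\sqrt{D/s}\le C_1\sqrt{\ln\lambda'}.$$

Take $\ell=\ln\big(K/(C_1\sqrt{\ln\lambda'})\big)\ge1$. Theorem 1 gives level at most $K$ and leakage at most $C/(\ell\sqrt{\lambda'})$. It remains to choose $d'$.

- If $K\ge3C_1\sqrt{\ln\lambda}$, take $d'=d$. Then $\ell\ge c\ln(2+K/\sqrt{\ln2\lambda})$, so the leakage is at most $C\,G(K,\lambda)$.
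- Otherwise let $\Lambda=\exp(K^2/(9C_1^2))<\lambda$. As $K$ exceeds a large constant, $\Lambda\ge4$. Take $d'=\lceil D/\Lambda\rceil\ge d$. Then $\Lambda/2\le\lambda'\le\Lambda$, so the leakage is at most $Ce^{-cK^2}$. ∎

## C PROOFS FOR SECTION 5

### C.1 Proof of Proposition 2

Put $\tau^2=\alpha^2/d=K^2/(4nm\theta^2D)$.

**Lower bound.** Fix $\mathbf a,\mathbf b\in\mathcal B_+$, and compare the corresponding polarized and uniform populations. Write the difference between the two means of $\hat{\mathbf y}$ as $\delta\mathbf v$, with $\delta\ge0$ and $\|\mathbf v\|=1$.

Under either population, $\langle\mathbf v,\hat{\mathbf y}\rangle$ is an affine function of independent Bernoulli variables whose squared coefficients sum to $4\tau^2$. By Hoeffding's inequality, thresholding it halfway between its two means errs with probability at most $e^{-\delta^2/(8\tau^2)}$ under each population. Taking the supremum over $\mathbf a,\mathbf b$ proves the bound.

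**Upper bound.** Ehm [9, Theorem 1] shows the following. A sum of $N$ independent Bernoulli variables, with parameters $p_i$ of average $\bar p$, is within total variation distance

$$\frac{\sum_i(p_i-\bar p)^2}{(N+1)\,\bar p(1-\bar p)}$$

of $\mathrm{Binom}(N,\bar p)$. Here $N=nm$ and $|p_i-1/2|\le\theta\le1/4$, so this distance is at most $16\theta^2/3$. Replacing all $D$ coordinates by binomials, for both datasets, costs at most $11D\theta^2$.

Let $\bar p_k,\bar p_k'$ be the resulting parameters. The relative entropy between the two products of binomials is at most

$$nm\sum_k\frac{(\bar p_k-\bar p_k')^2}{\bar p_k'(1-\bar p_k')}\le\frac{16}3\cdot\frac{nm\theta^2D}{K^2}\,\mathrm{Leak}(y)^2=\frac{4\,\mathrm{Leak}(y)^2}{3\tau^2}.$$

By Pinsker's inequality, their total variation distance is at most $\mathrm{Leak}(y)/\tau$. ∎

### C.2 Proof of Corollary 1

(a) If $\mathrm{Adv}\le1/2$, Proposition 2 gives $\mathrm{Mid}(y)\le\alpha\sqrt{8\ln4/d}\le4\alpha/\sqrt d$. Since $G(K,\lambda)\ge c/(\sqrt\lambda\ln(2+K))$, Theorem 2 yields the bound on $D=\lambda d$. Theorem 3 yields $CK^2\ge\ln(\sqrt d/(4\alpha))$. This implies the bound on $K$, because $\sqrt d/\alpha\ge12$.

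(b) Let $D=\lceil C_2d^2/(\alpha^2\ln^2K)\rceil$ for a large constant $C_2$, so that $\lambda\ge2$. If the constant in $K\ge C\ln(d/\alpha^2)$ is large relative to $C_2$, then $\ln2\lambda\le K$. Hence

$$G(K,\lambda)\le\frac2{\sqrt\lambda\ln K}\le\frac{2\alpha}{\sqrt{C_2d}},$$

and also $e^{-cK^2}\le\alpha/\sqrt{C_2d}$. For large $C_2$, Theorem 4 provides an encoder with $\mathrm{Leak}(y)\le\alpha/(4\sqrt d)$.

Set $\theta=K\sqrt d/(2\alpha\sqrt{nmD})$, so that Eq. 1 holds, and choose $m$ large enough that $11D\theta^2\le1/4$. Proposition 2 gives $\mathrm{Adv}\le1/2$. ∎
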